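# A SHORT PROOF OF UNIFORM CONSISTENCY IN VARYING COEFFICIENT MODELS FOR SPARSE NOISY LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper we give a short, self-contained proof of the uniform convergence rate stated by Şentürk and Nguyen (2011) for their covariance-based estimator of a varying coefficient model. We work under their bandwidth and kernel conditions, with twice continuously differentiable means and covariances, smoothers that are defined up to the boundary, and finite fourth moments. We require these moments also of the time-invariant covariates and the number of visits, and show that the original statement fails without some such addition. One Fourier bound and one least squares argument cover all the smoothers involved. For the variant of the estimator that truncates the eigen-expansions of the auto-covariances, we show that the stated rate can fail. We prove it with an added truncation term, provided that the last retained eigenvalue dominates the smoothing error bound.

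*Key words and phrases:* Functional data analysis, local linear smoothing, measurement error, sparse design, uniform convergence.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) let the coefficients of a linear regression change with time, and are widely used for longitudinal data; see Hoover et al. (1998) and the review of Fan and Zhang (2008). When each subject is seen only a few times and the predictors are measured with error, direct local fitting is biased. Şentürk and Müller (2010), for one predictor, and Şentürk and Nguyen (2011), for several, avoid this bias by solving the normal equations with covariances smoothed from the pooled data.

The main result of Şentürk and Nguyen (2011), their Theorem 1, is a uniform rate for the estimated coefficient functions. Its proof combines three results of Yao, Müller, and Wang (2005a,b), on means and auto-covariances, on cross-covariances, and on eigenfunctions. These rest in turn on a Fourier argument, on expansions of the kernel sums in the explicit local linear formulas, and on resolvent perturbation theory. Li and Hsing (2010) obtained sharper rates for mean and auto-covariance smoothers by truncation and discretization, assuming more than four moments; see also Zhang and Wang (2016).

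In this paper we prove the rate directly from two lemmas. The first bounds a kernel sum through the Fourier transform of the kernel. This idea is due to Parzen (1962), and is the one that we keep from Yao, Müller, and Wang (2005b). The second bounds the local design matrix from below, a standard device (Tsybakov (2009, Section 1.6)). The simplification is that these two bounds suffice for all the smoothers at once, including at the boundary. We use no limits of kernel moments, derivatives of densities, exponential inequalities, or eigenfunction perturbation bounds. The argument also covers products of measurements from the same visit, which enter the cross-covariance smoothers and leave the pooled design without a density.

The original statement needs two corrections. It lacks moment conditions on the number of visits and the time-invariant covariates, and we assume fourth moments for both. Also, the estimator comes in two versions, without and with truncation of the eigen-expansions of the auto-covariances, and the original proof addresses the latter. Under our assumptions the stated rate holds for the first version. It is false in general for the second, for which we prove a corrected bound under a condition on the retained eigenvalues.

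In the next section we describe the estimator and state its rate. The truncated version is treated in Section 3, and concluding remarks follow in Section 4. Assumptions, proofs, and counterexamples are given in the Appendix.

## 2. Covariance-Based Estimation of the Coefficient Functions

### 2.1. Data and model

Consider $n$ i.i.d. subjects, each with predictor processes $X_1,\dots,X_p$ and a response process $Y$ on $[0,T]$, and time-invariant predictors $Z_1,\dots,Z_q$, where $p\ge1$ and $q\ge0$. Subject $i$ is seen at $N_i$ i.i.d. times $T_{ij}$, and we observe $Z_{gi}$ and
$$X_{rij}=X_{ri}(T_{ij})+\varepsilon_{rij},\qquad Y_{ij}=Y_i(T_{ij})+\epsilon_{ij}.$$
The errors of each variable are i.i.d. with mean zero, and the $N_i$ are distributed as $N$. The counts, times, and errors are mutually independent, and independent of the underlying predictors and response. The model is
$$E\{Y(t)\mid X_1(t),\dots,X_p(t),Z_1,\dots,Z_q\}=\beta_0(t)+\sum_{r=1}^p\beta_r(t)X_r(t)+\sum_{g=1}^q\alpha_g(t)Z_g. \tag{2.1}$$

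Write $\mu_U$ for means and $G_{UV}$ for covariances, so that $G_{YX_r}(s,t)=\mathrm{Cov}\{Y(s),X_r(t)\}$, for instance. Let $\mathcal X_t$ be the covariance matrix of the predictors at time $t$, and $\Xi_t$ the vector of their covariances with $Y(t)$. By (2.1), $\theta=(\beta_1,\dots,\beta_p,\alpha_1,\dots,\alpha_q)^\top$ and $\beta_0$ satisfy
$$\mathcal X_t\theta(t)=\Xi_t,\qquad \beta_0=\mu_Y-\sum_r\beta_r\mu_{X_r}-\sum_g\alpha_gEZ_g. \tag{2.2}$$

### 2.2. Estimation procedure

The algorithm of Şentürk and Nguyen (2011) has four steps.

1. ***Means.*** Obtain $\hat\mu_{X_r}$ and $\hat\mu_Y$ by local linear smoothing of the pooled measurements. Estimate $EZ_g$ by $\bar Z_g$.
2. ***Raw covariances.*** Center all measurements at the estimated means, and form their products within subjects.
3. ***Smoothing.*** Obtain the surfaces $\widehat G_{X_rX_{r'}}$ and $\widehat G_{YX_r}$, and the curves $\widehat G_{X_rZ_g}$ and $\widehat G_{YZ_g}$, by local linear smoothing of these products. Products from the same visit are omitted for $\widehat G_{X_rX_r}$ and kept otherwise. Estimate $G_{Z_gZ_{g'}}$ by the sample covariance.
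4. ***Plug-in.*** Substitute these estimates in (2.2), and solve for $\hat\theta$ and $\hat\beta_0$.

The bandwidths are $(h_{X_r},h_{X_{r'}})$ for $\widehat G_{X_rX_{r'}}$ and $(h_{r1},h_{r2})$ for $\widehat G_{YX_r}$. Where a matrix to be inverted is singular, the estimators may be defined arbitrarily.

### 2.3. Uniform consistency

The following is Theorem 1 of Şentürk and Nguyen (2011) for the estimators just described.

**Theorem 1.** *Under Assumptions* (C1)–(C5) *in the Appendix,*
$$\sup_{t\in[0,T]}|\hat\beta_r(t)-\beta_r(t)|=O_p(\tau_n)\quad\text{and}\quad\sup_{t\in[0,T]}|\hat\alpha_g(t)-\alpha_g(t)|=O_p(\tau_n)$$
*for $r=0,\dots,p$ and $g=1,\dots,q$, where*
$$\tau_n=n^{-1/2}\Big\{\sum_{r=1}^p(h_{r1}h_{r2})^{-1}+\sum_{r=1}^p\sum_{r'=1}^p(h_{X_r}h_{X_{r'}})^{-1}\Big\}.$$

**Remark 1.** Assumptions (C1)–(C5) are taken from the original paper, with two clarifications and one addition.

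- We read "smooth" means and covariances as twice continuously differentiable, and require no derivatives of densities.
- We require the bivariate kernel to have mass in every quadrant. Otherwise the surface estimators are undefined at a corner of $[0,T]^2$.
- We add finite fourth moments of $N$ and $Z_g$. The original asks for no moment of $N$ and two of $Z_g$, and Examples 1 and 2 in Appendix A.3 show that neither is enough. We do not claim that four is the smallest sufficient order.

## 3. Estimation with Truncated Auto-Covariances

Let $(\rho_{rm},\phi_{rm})$ be the eigenvalues, in nonincreasing order, and orthonormal eigenfunctions of $G_{X_rX_r}$. Let $(\hat\rho_{rm},\hat\phi_{rm})$ be those of $\widehat G_{X_rX_r}$, symmetrized if necessary. To obtain a nonnegative definite surface, Remark 1 of Şentürk and Nguyen (2011) replaces $\widehat G_{X_rX_r}$ by
$$\widetilde G_{X_rX_r}(s,t)=\sum_{m\le M_r:\ \hat\rho_{rm}>0}\hat\rho_{rm}\hat\phi_{rm}(s)\hat\phi_{rm}(t).$$
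Denote the resulting coefficient estimators by $\tilde\beta_r$ and $\tilde\alpha_g$. Assumption (A8) of that paper requires $M_r\to\infty$ and limits the growth of $M_r$ from above. For slowly growing $M_r$, however, the truncation bias can exceed $\tau_n$.

**Proposition 1.** *There is a Gaussian model with $p=1$, $q=0$, and a smooth positive definite covariance $G_{X_1X_1}$, satisfying* (C1)–(C5)*, in which $\sup_t|\tilde\beta_1(t)-\beta_1(t)|$ is not $O_p(\tau_n)$ for any sequence $M_1\le(\log_2n)/7$.*

The rate is restored by adding the terms
$$\Delta_r(M)=\sup_{t\in[0,T]}\sum_{m\ge1}\min(\rho_{rm},\rho_{rM})\,\phi_{rm}(t)^2 .$$

**Theorem 2.** *Assume* (C1)–(C5) *and, for every $r$,*
$$M_r\to\infty,\qquad n^{-1/2}h_{X_r}^{-2}=o(\rho_{rM_r}). \tag{3.1}$$
*Then all $\tilde\beta_r-\beta_r$ and $\tilde\alpha_g-\alpha_g$ are $O_p\{\tau_n+\sum_{r=1}^p\Delta_r(M_r)\}$, uniformly on $[0,T]$, and this bound tends to zero.*

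We use (3.1) in place of (A8), and do not claim that it follows from (A8). It says that the eigenvalue error bound invoked in the original proof is small relative to every retained eigenvalue. The eigenvalues need not be distinct or separated.

## 4. Discussion

In this work the uniform rate follows from a moment bound for kernel sums and a lower bound for the design matrix. We have kept the rate $\tau_n$ of the original theorem, although sharper rates for auto-covariance smoothers are available under stronger assumptions (Li and Hsing (2010)). The results of Şentürk and Nguyen (2011) on predicting response trajectories are not considered here.

## Appendix

### A.1. Details on the smoothers

All the smoothers have one form. Subject $i$ contributes a set $I_i$ of indices $k$, each with a design point $x_k\in[0,T]^d$. For a curve, $d=1$, $k=(i,j)$, and $x_k=T_{ij}$. For a surface, $d=2$, $k=(i,j,\ell)$, and $x_k=(T_{ij},T_{i\ell})$. We call an index $(i,j,j)$ *tied*. Tied indices occur only in the cross-covariance surfaces.

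Let $K_d$ be the kernel, $H$ the diagonal matrix of bandwidths, and $h$ its first entry. For $x\in[0,T]^d$ put
$$u_k=H^{-1}(x_k-x),\qquad \kappa_k=K_d(u_k),\qquad z_k=(1,u_k^\top)^\top,\qquad S=\sum_k\kappa_kz_kz_k^\top.$$
The local linear smoother of responses $w_k$ is
$$\mathcal L[w](x)=e_1^\top S^{-1}\sum_k\kappa_kz_kw_k, \tag{A.1}$$
where $e_1$ is the first unit vector. For a function $f$, $\mathcal L[f]$ denotes the smoother of the values $f(x_k)$. The map $\mathcal L$ is linear and reproduces affine functions. Since $\sum_k\kappa_k(e_1^\top S^{-1}z_k)^2=e_1^\top S^{-1}e_1$, the Cauchy–Schwarz inequality gives
$$\mathcal L[w]^2\le\|S^{-1}\|\sum_k\kappa_kw_k^2. \tag{A.2}$$

### A.2. Assumptions and proofs

(C1) The mean, covariance, and cross-covariance functions are twice continuously differentiable, and $\mathcal X_t$ is nonsingular for every $t\in[0,T]$.

(C2) The times $T_{ij}$ have a density that is continuous and positive on $[0,T]$, and $P(N>1)>0$.

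(C3) The variables $X_{rij}$, $Y_{ij}$, $Z_g$, and $N$ have finite fourth moments.

(C4) For $d=1,2$, the kernel $K_d$ is nonnegative, continuous, and compactly supported, and its Fourier transform is integrable. It does not vanish identically on any open orthant of $\mathbb R^d$.

(C5) Each curve bandwidth satisfies $nh^4\to\infty$ and $nh^6=O(1)$. Each surface bandwidth satisfies $nh^6\to\infty$ and $nh^8=O(1)$. The ratio of the two bandwidths of a surface tends to one.

Assumption (C5) is (A6) of Şentürk and Nguyen (2011), where two curve bandwidths are misprinted as tending to infinity. It implies that $h\to0$ and $nh^{2d}\to\infty$ for every smoother, that $n^{-1/4}=O(\tau_n)$, and that $\tau_n=o(n^{-1/6})$.

Below, $c$ and $C$ are positive constants, and all $O$ and $O_p$ terms are uniform in $x$ or $t$. We write $\mathcal D$ for the design, that is, all the $N_i$ and $T_{ij}$. Lemmas 1 and 2 assume (C2), (C4), (C5), and $EN^4<\infty$.

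**Lemma 1.** *Let $L$ be $K_d$ times a polynomial. Let the families $(x_k,W_k)_{k\in I_i}$ be i.i.d. over subjects, with a law not depending on $n$. Put $F(x)=\sum_kW_kL(u_k)$ and $\sigma=\sum_{k\in I_1}|W_k|$.*

(a) *If $E\sigma^2<\infty$, then $F-EF=O_p(n^{1/2})$.*

(b) *If $d=1$, $E\sigma^4<\infty$, $E(W_k\mid\mathcal D)=0$, and $E(W_k^2\mid\mathcal D)\le C$, then $F=O_p(n^{1/2}h^{1/4})$.*

**Proof.** We can write $L$ as $K_d$ times a smooth compactly supported function. Its Fourier transform is then a convolution of integrable functions, so $L(u)=\int e^{\mathrm i\omega^\top u}\lambda(\omega)\,d\omega$ with $\lambda$ integrable. Hence
$$\sup_x|F-EF|\le\int|\lambda(\omega)|\,\Big|\sum_{i=1}^n\{\zeta_i(\omega)-E\zeta_i(\omega)\}\Big|\,d\omega,\qquad \zeta_i(\omega)=\sum_{k\in I_i}W_ke^{\mathrm i\omega^\top H^{-1}x_k}. \tag{A.3}$$
The $\zeta_i(\omega)$ are i.i.d. and $|\zeta_1(\omega)|\le\sigma$. The right side therefore has expectation at most $C(nE\sigma^2)^{1/2}$, which proves (a).

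For (b), cover $[0,T]$ by consecutive intervals $J$ of length $h$. For $x\in J$, $F(x)$ is unchanged if we set $W_k=0$ whenever $x_k$ is farther than $Ch$ from $J$. Let $\sigma_J$ be the corresponding value of $\sigma$. Then $E\sigma_J^2\le ChEN^2$ by Cauchy–Schwarz, and $\sum_J\sigma_J^4\le C\sigma^4$ by bounded overlap. For i.i.d. centered variables, $E|\sum_i\zeta_i|^4\le nE|\zeta_1|^4+3n^2(E|\zeta_1|^2)^2$. Applying (A.3) and Minkowski's inequality on each $J$ gives
$$E\sup_xF^4\le C\sum_J(nE\sigma_J^4+n^2h^2)\le C(n+n^2h)=O(n^2h).\qquad\square$$

Since $N$ is independent of the times and measurements and $|I_1|\le N^d$, the condition on $\sigma$ holds in (a) for square integrable $W_k$, and in (b) for $W_k$ with four moments. This covers every use below.

**Lemma 2.** (a) *With probability tending to one, $S$ is invertible for all $x$, and $\|S^{-1}\|=O_p\{(nh^d)^{-1}\}$.*

(b) *If $f$ is twice continuously differentiable on $[0,T]^d$, then $\mathcal L[f]-f=O_p(h^2)$.*

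**Proof.** (a) Let $S_0$ be the part of $S$ coming from untied indices, whose design points have a density bounded above and below. For small $h$, the set $\{u:x+Hu\in[0,T]^d\}$ contains the part of the support of $K_d$ in some orthant $Q$. With $z=(1,u^\top)^\top$, it follows that
$$c\,nh^d\int_QK_d(u)zz^\top du\ \preceq\ ES_0\ \preceq\ Cnh^dI .$$
Each of these finitely many integrals is positive definite, because $K_d>0$ on an open subset of $Q$. By Lemma 1(a), $S_0-ES_0=O_p(n^{1/2})=o_p(nh^d)$. Since $S\succeq S_0$, (a) follows. We have also shown that $\sum_{\text{untied}}\kappa_k=O_p(nh^d)$.

(b) Let $R$ be $f$ minus its tangent affine function at $x$, so that $\mathcal L[f](x)-f(x)=\mathcal L[R](x)$. On the convex window $\{y\in[0,T]^d:|y-x|\le Ch\}$, which contains all points of positive weight, $R=O(h^2)$ and $\nabla R=O(h)$.

Let $a(y)=a_0+a_1y_1$ be the least squares line, with weights $\kappa_k$, fitted to $R$ at the tied points. Take $a=0$ if no tied point has positive weight, and $a_1=0$ if only one does. A least squares slope is a weighted average of chord slopes, so $a_1=O(h)$. The line passes through the weighted centroid, so $a=O(h^2)$ on the window.

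At tied points each entry of $z_k$ is an affine function of $T_{ij}$. The normal equations for $a$ thus give $\sum_{\text{tied}}\kappa_kz_k(R-a)(x_k)=0$. Consequently
$$\mathcal L[R](x)=a(x)+e_1^\top S^{-1}\sum_{\text{untied}}\kappa_kz_k(R-a)(x_k)=O_p(h^2).\qquad\square$$

**Proof of Theorem 1.** *Means.* Let $U$ be $X_r$ or $Y$, and put $U^C_{ij}=U_{ij}-\mu_U(T_{ij})$. By (A.1), Lemma 1(b), and Lemma 2,
$$\hat\mu_U-\mu_U=\mathcal L[U^C]+(\mathcal L[\mu_U]-\mu_U)=O_p(n^{-1/2}h^{-3/4}+h^2)=O_p(n^{-5/16}),$$
where the last step uses (C5). Also $\bar Z_g-EZ_g=O_p(n^{-1/2})$. Thus the largest uniform error $\delta$ of all the estimated means is $O_p(n^{-5/16})$.

*Covariances.* Consider any covariance curve or surface $G$ that is smoothed in Step 3. Its raw covariances have the form $U_kV_k+D_k$, where $U_k$ and $V_k$ are the two measurements centered at their true means, and $|D_k|\le\delta(|U_k|+|V_k|+\delta)$. The two factors never share a measurement error, so $E(U_kV_k\mid\mathcal D)=G(x_k)$. Write
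$$\widehat G-G=(\mathcal L[G]-G)+\mathcal L[UV-G]+\mathcal L[D].$$
The first term is $O_p(h^2)$ by Lemma 2(b). The second is $O_p(n^{-1/2}h^{-d})$ by Lemmas 1(a) and 2(a).

For the third term, let $B_k=1+U_k^2+V_k^2$, so that $D_k^2\le3\delta^2B_k$ when $\delta\le1$. Now $E(B_k\mid\mathcal D)\le C$, and $\kappa_k>0$ requires $T_{ij}$ to lie in an interval of length $Ch$. Hence $E\sum_k\kappa_kB_k=O(nh)$, and Lemma 1(a) gives $\sum_k\kappa_kB_k=O_p(nh)$. By (A.2), $\mathcal L[D]=O_p(\delta h^{(1-d)/2})$. Altogether,
$$\widehat G-G=O_p\big(h^2+n^{-1/2}h^{-d}+n^{-5/16}h^{(1-d)/2}\big). \tag{A.4}$$
For a curve this is $O_p(n^{-1/4})$. For a surface it is $O_p(n^{-1/2}h^{-2})$, since the first and third terms are $(nh^8)^{1/2}$ and $(nh^8)^{3/16}$ times the second. Both bounds are $O_p(\tau_n)$, as is the $O_p(n^{-1/2})$ error of $\widehat G_{Z_gZ_{g'}}$.

*Plug-in.* We now have $\widehat{\mathcal X}_t-\mathcal X_t=O_p(\tau_n)$ and $\widehat\Xi_t-\Xi_t=O_p(\tau_n)$. By (C1) and compactness, $\mathcal X_t^{-1}$ and $\theta(t)$ are bounded, so $\widehat{\mathcal X}_t^{-1}=O_p(1)$. Therefore
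$$\hat\theta(t)-\theta(t)=\widehat{\mathcal X}_t^{-1}\{(\widehat\Xi_t-\Xi_t)-(\widehat{\mathcal X}_t-\mathcal X_t)\theta(t)\}=O_p(\tau_n).$$
The bound for $\hat\beta_0$ follows from (2.2) and $\delta=O_p(\tau_n)$. $\square$

For the truncated estimator we drop the index $r$ and identify kernels with operators on $L^2[0,T]$. We use two classical facts (Hsing and Eubank (2015, Chapter 4)). By Mercer's theorem, a continuous covariance $G(s,t)$ is the uniformly convergent sum of the terms $\rho_m\phi_m(s)\phi_m(t)$. By Weyl's inequality, the $m$th largest positive eigenvalues of two compact self-adjoint operators, taken as zero if absent, differ by at most the norm of the difference of the operators.

Like Holzmann and Wilk (2026), we pass from $L^2$ to pointwise bounds through the eigen-equation. We apply it to the whole truncated sum, which avoids the spectral gaps needed for individual eigenfunctions.

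**Lemma 3.** *Let $G$ be a continuous covariance with $\rho_M>0$, and let $\widehat G$ be continuous and symmetric with $2T\sup_{s,t}|\widehat G-G|\le\rho_M$. Then $\sup_t|\widetilde G(t,t)-G(t,t)|\le15\Delta(M)$.*

**Proof.** Write $\rho=\rho_M$ and $\Delta=\Delta(M)$. Since $\|\widehat G-G\|\le\rho/2$, the first $M$ eigenvalues of $\widehat G$ are at least $\rho/2$, and the others lie in $[-\rho/2,3\rho/2]$. Let $P$ be the projection on $\hat\phi_1,\dots,\hat\phi_M$, and let $B=\sum_{m\le M}\hat\rho_m^{-1}\hat\phi_m\otimes\hat\phi_m$. Then $B\widehat G=P$, $\|B\|\le2/\rho$, and $\|\widehat GP-G\|\le2\rho$.

Fix $t$ and put $\psi=\sum_{m\le M}\phi_m(t)\phi_m$. Mercer's expansion gives
$$\rho\|\psi\|^2\le\Delta,\qquad |G(t,t)-\langle\psi,G\psi\rangle|\le\Delta,\qquad \|G(t,\cdot)-G\psi\|^2\le\rho\Delta.$$
Integrating the sum that defines $\Delta$ gives $\rho\le T\Delta$. Hence $v=\widehat G(t,\cdot)-\widehat G\psi$ satisfies
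$$\|v\|\le\frac{\rho}{2\sqrt T}+\sqrt{\rho\Delta}+\frac\rho2\|\psi\|\le2\sqrt{\rho\Delta}.$$
Since $\hat\rho_m\hat\phi_m(t)=\langle\widehat G(t,\cdot),\hat\phi_m\rangle$,
$$\widetilde G(t,t)=\langle\widehat G(t,\cdot),B\widehat G(t,\cdot)\rangle=\langle\psi,\widehat GP\psi\rangle+2\langle v,P\psi\rangle+\langle v,Bv\rangle.$$
The first term is within $3\Delta$ of $G(t,t)$. The other two are at most $4\Delta$ and $8\Delta$ in absolute value. $\square$

**Proof of Theorem 2.** By (A.4) and (3.1), Lemma 3 applies to every $\widehat G_{X_rX_r}$ with probability tending to one. For fixed $m_0$,
$$\Delta(M)\le\rho_M\sum_{m\le m_0}\sup_t\phi_m(t)^2+\sup_t\sum_{m>m_0}\rho_m\phi_m(t)^2,$$
so $\Delta(M)\to0$ as $M\to\infty$, by Mercer's theorem. The plug-in step of the proof of Theorem 1 now applies with $\tau_n+\sum_r\Delta_r(M_r)$ in place of $\tau_n$. $\square$

### A.3. Counterexamples

Take $T=1$, $p=1$, uniform times, standard normal errors, the Epanechnikov kernel and its product, and any bandwidths satisfying (C5). Let $X=\sum_{m\ge1}2^{-m/2}\xi_m\phi_m$, where the $\xi_m$ are independent standard normal variables and $\{\phi_m\}$ is the cosine basis of $L^2[0,1]$.

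**Proof of Proposition 1.** Let $q=0$, $N=2$, and $Y=X$. Then $\beta_1=1$ and $\tilde\beta_1(t)=\widehat G_{YX}(t,t)/\widetilde G_{XX}(t,t)$. If $\tilde\beta_1-1=O_p(\tau_n)$, then (A.4) gives $\widetilde G_{XX}(t,t)=G_{XX}(t,t)+O_p(\tau_n)$. With $M=M_1$, integration and Weyl's inequality yield
$$1+O_p(\tau_n)=\sum_{m\le M}\max(\hat\rho_m,0)\le1-2^{-M}+O_p(M\tau_n).$$
This is impossible, since $2^{-M}\ge n^{-1/7}$ and $M\tau_n=o(n^{-1/6}\log n)$. $\square$

**Example 1** (no moment of $N$). Let $q=0$ and $Y(t)\equiv\zeta$, a standard normal variable independent of $X$, so that $\beta_0=\beta_1=0$. Let $P(N=a_k)=2^{-k}$ for integers $2\le a_1<a_2<\cdots$. For $n=2^k$, consider the event that one subject $i$ has $a_k$ visits and all others have at most $a_{k-1}$. Its probability tends to $e^{-2}$.

Choose the $a_k$ successively large enough. On this event, the law of large numbers within subject $i$ then gives $\hat\mu_Y(1/2)=\zeta_i+o_p(1)$ and $\hat\mu_X(1/2)=O_p(1)$. Since $\hat\mu_Y=\hat\beta_0+\hat\beta_1\hat\mu_X$, the pair $(\hat\beta_0,\hat\beta_1)$ is inconsistent.

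**Example 2** (finite variance of $Z$). Let $q=1$ and $N=2$. Let $Z$ be symmetric and independent of $X$, with $P(|Z|>z)=z^{-2.1}$ for $z\ge1$. Let $Y(t)\equiv s|Z|^{1/2}$ for an independent random sign $s$. All coefficient functions vanish, and $EY^4=EZ^2<\infty$.

The bound on $\delta$ is unchanged. For the curves $\widehat G_{XZ}$ and $\widehat G_{YZ}$, (A.2) and $\sum_kB_k=O_p(n)$ give $\mathcal L[D]=O_p(\delta h^{-1/2})=o_p(n^{-1/6})$. As $X_{ij}Z_i$ is square integrable, Lemma 1(a) shows that $\widehat G_{XZ}=O_p(1)$. If the rate $\tau_n$ held, the equation $\widehat G_{YZ}=\widehat G_{XZ}\hat\beta_1+\widehat G_{ZZ}\hat\alpha_1$ would force $\mathcal L[YZ]=o_p(n^{-1/6})$.

Now reverse $s_i$ for the subject with the largest $|Z_i|$, which preserves the law of the data. With probability tending to one, $T_{i2}$ is outside the window at $T_{i1}$. In that case $\mathcal L[YZ](T_{i1})$ changes by
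$$2|Z_i|^{3/2}K_1(0)\,e_1^\top S^{-1}e_1\ \ge\ 2|Z_i|^{3/2}K_1(0)\Big/\sum_k\kappa_k .$$
In probability, this is at least of order $n^{5/7}/(nh)\ge cn^{-5/42}$. Since $5/42<1/6$, we have a contradiction.
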